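\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\dv}{div}

\begin{document}

\begin{center}
{\Large\bf Uniqueness and Global Attraction of the Limit Cycle in\\[1mm]
Rock-Paper-Scissors Games with Cyclic or Weak Mutations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}\\
We consider the rock-paper-scissors game with mutations in which a win pays $1$ and a loss costs $\epsilon>1$. For cyclically symmetric mutations (uniform ones included) of total rate $M>0$, we determine the global mean-field dynamics: (a) if $M\ge M_c=(\epsilon-1)/3$, the coexistence fixed point attracts every orbit; (b) if $M<M_c$, every other orbit tends to a unique hyperbolic limit cycle, whose amplitude we bound with optimal constants. For six arbitrary mutation rates, we prove that there is at most one periodic orbit if the rates are balanced, or if $M\le(1+\epsilon)/40$, or if $\epsilon\le 4/3$. In the last case the cycle exists, and attracts all non-stationary interior orbits, whenever $0<M\le M_c[1-(\epsilon-1)^2]$. This answers the question of Toupo and Strogatz whether every pattern of mutation yields stable limit cycles near the zero-sum game. For cyclic mutations with $M<M_c$, we also show that the stationary distribution of an individual-based model concentrates on the cycle as the population grows.

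\section{Introduction}

Cyclic dominance is a basic source of oscillations in population dynamics, and the rock-paper-scissors (RPS) game is its standard model in evolutionary game theory (Hofbauer and Sigmund, 1998). When a loss costs $\epsilon>1$ times what a win pays, the replicator dynamics approaches a heteroclinic cycle on which species become arbitrarily rare. Mobilia (2010) found that mutations at a uniform rate $\mu$ change this picture: the coexistence state undergoes a supercritical Hopf bifurcation at $\mu_c=(\epsilon-1)/18$. His normal form describes the limit cycle for $\mu$ slightly below $\mu_c$, and numerical solutions show it at lower rates. Yang, Rogers and Dawes (2017) estimated its period as $\mu\to0$ and analysed how noise slows it down. Hopf bifurcations in other replicator-mutator systems were studied by Pais, Caicedo-N\'u\~nez and Leonard (2012). The cycle of the RPS model is commonly treated as unique and globally attracting for all $0<\mu<\mu_c$. These local and asymptotic analyses do not establish this, and we know of no earlier proof.

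Toupo and Strogatz (2015) allowed mutations along any subset of the six possible pathways. They asked whether every such pattern gives stable limit cycles arbitrarily close to the zero-sum, mutation-free limit. They obtained Hopf curves for one and two pathways, and for the patterns that keep the equal mixture stationary. They left the general case open, as well as the variant in which mutations occur at birth.

Here we obtain the global phase portrait of Mobilia's model for all $\epsilon>1$ and $\mu>0$, and more generally for all cyclically symmetric mutations. We answer the question of Toupo and Strogatz affirmatively, for arbitrary unequal rates, and we obtain uniqueness and global attraction in explicit parameter ranges. Mutations at birth are treated for sufficiently small rates.

On the mathematical side, the symmetric model is an instance of the normal form of the $1{:}3$ resonance. Uniqueness of the limit cycle is known there for small unfolding parameters (Horozov, 1979; Chow, Li and Wang, 1989), which corresponds to $\epsilon$ sufficiently close to $1$. When only one species receives mutants, the model reduces to a quadratic system with an invariant line, which classically has at most one limit cycle (Coppel, 1989). Our main tool is a Dulac function that is a power of a polynomial, a method developed by Cherkas and by Gasull and Giacomini (see Gasull and Giacomini, 2013). The step specific to this paper is a projective change of variables, after which the power $-4/3$ of a cubic Hamiltonian serves as such a function.

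Section 2 defines the model. The mean-field results are stated at the start of Section 3 and proved in its subsections. Section 4 deals with finite populations, and Section 5 summarizes what is proved and what remains open.

\section{Rock-Paper-Scissors with General Mutations}

We label the species $A,B,C$ by $j=0,1,2$ modulo $3$. Their densities $\bm s=(s_0,s_1,s_2)$ lie in the simplex $\Delta$. The average payoffs are
\[
\pi_j=s_{j-1}-\epsilon s_{j+1},\qquad \bar\pi=\sum_j s_j\pi_j=(1-\epsilon)(s_0s_1+s_1s_2+s_2s_0),
\]
and {\it we assume $\epsilon>1$ throughout}. Species $j$ mutates into $k\ne j$ at rate $\mu_{jk}\ge0$. With $m_j=\sum_{k\ne j}\mu_{jk}$, the rate equations are
\begin{equation}\label{RE}
\dot s_j=s_j(\pi_j-\bar\pi-m_j)+\sum_{k\neq j}\mu_{kj}s_k .
\end{equation}
Both $\Delta$ and its interior are forward invariant. We write
\[
M=m_0+m_1+m_2,\qquad M_c=\frac{\epsilon-1}{3},\qquad \eta=1-\frac{M}{M_c}.
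\]
The mutations are {\it cyclic} if $\mu_{j,j\pm1}=\mu_\pm$ for all $j$. They are {\it balanced} if $\sum_{k\ne j}\mu_{kj}=m_j$ for all $j$, that is, if the centre $(1/3,1/3,1/3)$ is a fixed point. Cyclic mutations are balanced. Mobilia's model is the case $\mu_\pm=\mu$, for which $M=6\mu$ and $\eta=1-\mu/\mu_c$.

Let $\zeta=e^{2\pi i/3}$ and $z=\sum_j\zeta^js_j$, so that $s_j=(1+z\zeta^{-j}+\bar z\zeta^j)/3$. Then $\Delta$ becomes the equilateral triangle with centre $0$, inradius $1/2$ and circumradius $1$. Put
\[
\gamma=\frac{\epsilon-1}{6},\qquad \omega_0=\frac{1+\epsilon}{2\sqrt3},\qquad \beta=\gamma-i\omega_0 .
\]
Substitution gives $\bar\pi=-2\gamma(1-|z|^2)$ and $\sum_j\zeta^js_js_{j+1}=\zeta(\bar z^2-z)/3$, whence $\sum_j\zeta^js_j\pi_j=\beta(\bar z^2-z)$. Mutations add $\sum_j\zeta^js_jv_j$ to $\dot z$, where $v_j=\mu_{j,j+1}(\zeta-1)+\mu_{j,j-1}(\bar\zeta-1)$. Thus (\ref{RE}) reads
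\begin{equation}\label{Z}
\dot z=F(z)=c_0+(\gamma\eta+i\Omega)z+c_2\bar z+\beta\bar z^2-2\gamma|z|^2z,
\end{equation}
with $c_0=\frac13\sum_j\zeta^jv_j$, $c_2=\frac13\sum_j\zeta^{2j}v_j$ and $\Omega=\omega_0+\frac13\,{\rm Im}\sum_jv_j$. In particular,
\begin{equation}\label{coef}
|c_0|,\,|c_2|\le \frac{M}{\sqrt3},\qquad |\Omega-\omega_0|\le\frac{M}{2\sqrt3},
\end{equation}
and, for every pattern of mutation,
\begin{equation}\label{div}
\dv F=2\gamma\,(\eta-4|z|^2).
\end{equation}

\section{Global Dynamics of the Rate Equations}

Our first result describes the cyclic model for all rates.

\begin{theorem}\label{T1}
Let the mutations be cyclic with $M>0$. Then the centre is the only fixed point in $\Delta$.
\begin{itemize}
\item[(a)] If $M\ge M_c$, the centre is asymptotically stable and attracts all of $\Delta$.
\item[(b)] If $M<M_c$, there is exactly one periodic orbit $\Gamma$. It is hyperbolic and stable, and it attracts every point of $\Delta$ except the centre.
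\item[(c)] The curve $\Gamma$ is convex, and $\frac12\sqrt\eta<|z|<\sqrt\eta$ at each of its points. Neither of the constants $\frac12$ and $1$ can be improved.
\end{itemize}
\end{theorem}

The second result requires no symmetry.

\begin{theorem}\label{T2}
If $M\ge M_c$, then (\ref{RE}) has no periodic orbit. Suppose that $0<M<M_c$ and that at least one of the following holds:
\[
\text{\rm(H1) the mutations are balanced};\qquad \text{\rm(H2) } M\le\frac{1+\epsilon}{40};\qquad \text{\rm(H3) } \epsilon\le\frac43 .
\]
\begin{itemize}
\item[(a)] There is at most one periodic orbit. If it exists, it is hyperbolic and stable.
\item[(b)] Assume also $M<1/4$, which is automatic under {\rm(H3)}. Then there is exactly one interior fixed point $z_*$. If $4|z_*|^2\ge\eta$, it attracts the interior of $\Delta$. If $4|z_*|^2<\eta$, the periodic orbit exists and attracts every interior point except $z_*$.
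\end{itemize}
\end{theorem}

\begin{corollary}\label{C}
For every pattern of mutation, there is a unique periodic orbit, which is hyperbolic and attracts all non-stationary interior orbits, in each of the following ranges:
\begin{itemize}
\item[(i)] $\epsilon\le4/3$ and $0<M\le M_c\,[1-(\epsilon-1)^2]$;
\item[(ii)] $\epsilon>4/3$, $0<M\le(1+\epsilon)/40$ and $M<1/4$.
\end{itemize}
\end{corollary}

Part (i) answers the question of Toupo and Strogatz. Since there are no cycles for $M\ge M_c$, it also shows that near the zero-sum game the onset of oscillations depends on the rates only through their sum, up to a relative error $(\epsilon-1)^2$.

\subsection{A uniqueness criterion}

We write $u\wedge v=u_1v_2-u_2v_1$. Around any of its fixed points, (\ref{Z}) has the form
\begin{equation}\label{X}
\dot w=X(w)=\mathcal Aw+X_2(w)-q(w)\,w,\qquad w\in\mathbb R^2,
\end{equation}
where $\mathcal A$ is a matrix, $X_2$ is a homogeneous quadratic field and $q$ is a quadratic form. Put $\lambda=\frac12{\rm tr}\,\mathcal A$ and $G_2(w)=w\wedge\mathcal Aw$, and suppose that $G_2$ is positive definite. Then $\mathcal A$ has no real eigenvalue, so there is a unique linear form $\ell$ with
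\begin{equation}\label{ell}
4\ell(\mathcal Aw)+2\lambda\,\ell(w)=\dv X_2(w).
\end{equation}
Define a quadratic form and a cubic form by
\begin{equation}\label{QG}
Q(w)=q(w)+\ell(X_2(w))-\ell(w)\ell(\mathcal Aw),\qquad G_3(w)=w\wedge X_2(w)-\ell(w)G_2(w).
\end{equation}

\begin{proposition}\label{P}
Let $G_2$ and $Q$ be positive definite.
\begin{itemize}
\item[(a)] If $\lambda\le0$, the origin is asymptotically stable and (\ref{X}) has no periodic orbit.
\item[(b)] If $\lambda>0$ and $\lambda G_3^2<2QG_2^2$ for $w\ne0$, the origin is a repelling focus and (\ref{X}) has at most one periodic orbit in the plane. If it exists, it surrounds the origin and is hyperbolic and stable.
\end{itemize}
\end{proposition}

\begin{proof}
On the line $\ell(w)=-1$ we have $\ell(X)=Q>0$, so no periodic orbit meets this line. The map $y=w/(1+\ell(w))$ is a diffeomorphism from its complement onto $\{\ell(y)\neq1\}$, and $1+\ell(w)=1/(1-\ell(y))$. From $\dot y=(X-\ell(X)y)/(1+\ell(w))$ we obtain $\dot y=Y(y)/(1-\ell(y))$, where
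\[
Y(y)=\mathcal Ay+Y_2(y)-Q(y)y,\qquad Y_2(y)=X_2(y)-\ell(y)\mathcal Ay-\ell(\mathcal Ay)y .
\]
Distinct periodic orbits of $X$ therefore give distinct periodic orbits of $Y$.

By (\ref{ell}), $\dv Y_2=0$, and by (\ref{QG}), $y\wedge Y_2=G_3$. The fields $(\mathcal A-\lambda)y$ and $Y_2$ are thus Hamiltonian, and Euler's identity for homogeneous functions identifies their Hamiltonians. With $J$ the rotation by $\pi/2$,
\[
Y=J\nabla h+(\lambda-Q)y,\qquad h=\tfrac12G_2+\tfrac13G_3 .
\]
It follows that
\begin{equation}\label{hdot}
\dv Y=2\lambda-4Q,\qquad Y\cdot\nabla h=(\lambda-Q)(G_2+G_3).
\end{equation}
If $\lambda\le0$, then $\dv Y<0$ for $y\ne0$, which excludes periodic orbits, and $h$ is a strict Lyapunov function near the origin. This proves (a).

In case (b), the eigenvalues of $\mathcal A$ are non-real with real part $\lambda>0$. By (\ref{hdot}),
\[
\Psi:=4\,Y\cdot\nabla h-3h\dv Y=\lambda G_2+2\lambda G_3+2QG_2
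=\frac{\lambda(G_2+G_3)^2+(2QG_2^2-\lambda G_3^2)}{G_2}>0
\]
for $y\neq0$. Hence $h$ increases strictly through each of its zeros other than the origin, and no periodic orbit meets $\{h=0\}$. Off this set,
\begin{equation}\label{Dulac}
\dv\big(|h|^{-4/3}Y\big)=-|h|^{-4/3}\,\frac{\Psi}{3h}.
\end{equation}
By the divergence theorem, no compact region on which $h$ has a strict sign can be bounded by periodic orbits.

Along a ray from the origin, $h/|y|^2$ is an affine function of $|y|$ with positive initial value. So $U=\{h>0\}\cup\{0\}$ is star-shaped, and $h$ stays negative along a ray once it is negative. Also, $U$ is unbounded because $G_3$ is odd.

Suppose that a periodic orbit lies in $\{h<0\}$. It does not surround the origin, since $U$ is connected and unbounded. The segment from the origin to any enclosed point therefore crosses the orbit, so $h<0$ on the enclosed region. This is impossible by (\ref{Dulac}).

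Every periodic orbit thus lies in $U$, together with the region it encloses, and by (\ref{Dulac}) this region contains the origin. Two such orbits would bound an annulus in $\{h>0\}$, so there is at most one. Along it, in the time $\tau$ of $Y$,
\[
\oint\dv Y\,d\tau=-\oint\frac{\Psi}{3h}\,d\tau<0,
\]
so it is hyperbolic and stable. Finally, if it comes from a periodic orbit of $X$, it avoids the line $\ell(y)=1$. Since it surrounds the origin, it lies in the half-plane $\ell(y)<1$, where the change of time is positive. The conclusions therefore carry over to $X$.
\end{proof}

\subsection{The coexistence fixed point}

\begin{lemma}\label{L1}
Let $0\le M<M_c$ and assume one of {\rm(H1)--(H3)}. There is an interior fixed point $z_*$ at which $\lambda=\gamma(\eta-4|z_*|^2)$, the forms $G_2$ and $Q$ are positive definite, and $\lambda G_3^2<2QG_2^2$ for $w\neq0$. If $M<1/4$, every other fixed point has $|z|>\sqrt M$.
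\end{lemma}

\begin{proof}
Divide $F$ by $\omega_0$ and keep the same letters for the coefficients in (\ref{Z}). This does not affect the assertions. We now have
\[
\gamma=\frac{\epsilon-1}{\sqrt3(\epsilon+1)}<\frac1{\sqrt3},\qquad |\beta|^2=1+\gamma^2<\frac43 .
\]
Setting $z=z_*+w$ at a fixed point gives (\ref{X}) with $q=2\gamma|w|^2$, the stated value of $\lambda$, and
\begin{align*}
\mathcal Aw&=(\lambda+i\Omega)w+(c_2+2\beta\bar z_*-2\gamma z_*^2)\bar w,\\
X_2(w)&=\beta\bar w^2-2\gamma|w|^2z_*-4\gamma\langle z_*,w\rangle w .
\end{align*}
Here $\langle\cdot,\cdot\rangle$ is the real scalar product. Since $\dv X_2=-16\gamma\langle z_*,w\rangle$, Eqs.~(\ref{ell}) and (\ref{QG}) become
\begin{equation}\label{Qour}
\ell\big((\mathcal A+\tfrac\lambda2)w\big)=-4\gamma\langle z_*,w\rangle,\qquad
Q=2\gamma\big(1-\ell(z_*)\big)|w|^2+\ell(\beta\bar w^2)+\tfrac\lambda2\ell(w)^2 .
\end{equation}

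{\it Balanced mutations.} Take $z_*=0$. Then $\lambda=\gamma\eta$, $\ell=0$, $Q=2\gamma|w|^2$ and $|G_3|\le|\beta||w|^3$. Moreover $G_2\ge d|w|^2$ with $d=\Omega-|c_2|$.

Balance means that $\mu_{j,j+1}-\mu_{j+1,j}$ does not depend on $j$. The pattern is therefore a sum of symmetric exchanges between two species and of a one-way cycle with equal rates. Before rescaling, an exchange of total rate $M'$ contributes nothing to $\Omega$ and a term of modulus $M'/2$ to $c_2$. A one-way cycle of total rate $M'$ contributes $\pm M'/(2\sqrt3)$ to $\Omega$ and nothing to $c_2$. Hence
\[
d\ge1-\frac{M}{2\omega_0}=1-\gamma(1-\eta)\ge\frac{1+2\eta}{3}.
\]
It follows that $4d^2\ge32\eta/9>\eta|\beta|^2$, which gives the required inequality.

Any other fixed point satisfies $G_2+G_3=0$, so $|z|\ge d/|\beta|$. If $M<1/4$, then $\omega_0>1/\sqrt3$ gives $d>1-\sqrt3/8$, and so $|z|>1/2>\sqrt M$.

{\it General mutations.} Put $\kappa=2M/(1+\epsilon)$. By (\ref{coef}), $|c_0|,|c_2|\le\kappa$ and $\Omega\ge1-\kappa/2$. On the circle $|z|=r$ we thus have
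\begin{equation}\label{wind}
z\wedge F(z)\ge r\left[(1-\tfrac32\kappa)r-|\beta|r^2-\kappa\right].
\end{equation}
Under (H2), $\kappa\le1/20$. If (H3) holds and (H2) fails, then $M_c\le(1+\epsilon)/21$, so that $\kappa<2/21$ and $\eta<19/40$. We use the following bounds and radii.
\begin{center}
\begin{tabular}{l|ccccc}
 & $\kappa\le$ & $\gamma\le$ & $|\beta|\le$ & $\eta\le$ & $r$\\ \hline
(H2) & 0.05 & 0.578 & 1.155 & 1 & 0.06\\
(H3), not (H2) & 0.096 & 0.083 & 1.004 & 0.475 & 0.135
\end{tabular}
\end{center}
In both rows the bracket in (\ref{wind}) exceeds $0.001$. So $F$ has winding number one on the circle, and it has a zero with $|z_*|<r$. Define
\[
d=1-\tfrac32\kappa-2|\beta|r-2\gamma r^2,\qquad p=|\beta|+2\gamma r,\qquad n=4r/d,\qquad u=n\gamma r .
\]
Then $G_2\ge d|w|^2$ and $|w\wedge X_2|\le p|w|^3$, and $d>0$ by the table below. Since $w\wedge(\mathcal A+\frac\lambda2)w=G_2$, we have $|(\mathcal A+\frac\lambda2)w|\ge d|w|$, and (\ref{Qour}) gives $\|\ell\|\le n\gamma$. Using $\lambda\ge-4\gamma r^2$ in (\ref{Qour}), we obtain
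\[
Q\ge\gamma Q_0|w|^2,\qquad |G_3|\le K|w|\,G_2,
\]
where $Q_0=2(1-u-u^2)-n|\beta|$ and $K=p/d+n\gamma$. Evaluating these expressions from left to right, and rounding in the safe direction, yields:
\begin{center}
\begin{tabular}{l|ccccccc}
 & $d\ge$ & $p\le$ & $n\le$ & $u\le$ & $Q_0\ge$ & $K\le$ & $d/p-r\ge$\\ \hline
(H2) & 0.78 & 1.23 & 0.31 & 0.011 & 1.6 & 1.76 & 0.57\\
(H3), not (H2) & 0.58 & 1.03 & 0.94 & 0.011 & 1 & 1.86 & 0.42
\end{tabular}
\end{center}
In both rows $\eta K^2<2Q_0$, because $1.76^2<3.2$ and $0.475\times1.86^2<2$. As $\lambda\le\gamma\eta$, this proves $\lambda G_3^2<2QG_2^2$.

Finally, $w\wedge X\ge(d-p|w|)|w|^2$, so any other fixed point has $|z|\ge d/p-r$. This exceeds $\sqrt M$ in the first row if $M<1/4$, and in the second row because there $M<1/9$.
\end{proof}

\subsection{Global convergence}

Some edges of $\Delta$ may be invariant, so we must exclude convergence to the boundary. We use the identity
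\begin{equation}\label{id}
\sum_js_{j-1}(\pi_j-\bar\pi)=\sum_js_j^2-\sum_js_js_{j+1}=|z|^2 .
\end{equation}

\begin{lemma}\label{L2}
Interior fixed points satisfy $|z|^2\le M$, and there are finitely many boundary fixed points. If $0<M<1/4$, no interior orbit has its $\omega$-limit set contained in $\partial\Delta$.
\end{lemma}

\begin{proof}
At an interior fixed point, (\ref{RE}) gives $\pi_j-\bar\pi\le m_j$ for all $j$, and (\ref{id}) gives $|z|^2\le M$. On the edge $s_{j+1}=0$, the derivative $\dot s_j$ is a cubic polynomial in $s_j$ with leading coefficient $1-\epsilon\ne0$. So each edge carries finitely many fixed points.

Let $0<M<1/4$, and suppose that an interior orbit has $\omega$-limit set $\Lambda\subset\partial\Delta$. Some $\mu_{kj}$ is positive, so the field points strictly inwards on the open edge $s_j=0$. The compact, connected, invariant set $\Lambda$ misses this edge, and it is therefore a point or an arc.

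The flow restricted to a compact $\omega$-limit set is chain recurrent (Conley, 1978). For a flow on an arc, only fixed points are chain recurrent, because a non-fixed point can be passed in one direction only. Hence $\Lambda$ is a single point. There $|z|^2\ge1/4>M$, so (\ref{id}) provides an index $j$ with $\pi_j-\bar\pi-m_j>0$. Then $\dot s_j\ge cs_j$ along the orbit for all large times, with $c>0$. This contradicts $0<s_j\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
If $M\ge M_c$, the divergence (\ref{div}) is negative for $z\ne0$, and Bendixson's criterion applies. Part (a) follows from Lemma \ref{L1} and Proposition \ref{P}.

For (b), Lemmas \ref{L1} and \ref{L2} show that $z_*$ is the only interior fixed point and that $\Delta$ contains finitely many fixed points. Let $\Lambda$ be the $\omega$-limit set of an interior orbit. By Lemma \ref{L2}, it contains an interior point. By the Poincar\'e--Bendixson theorem, either $\Lambda$ is a periodic orbit, or the orbit of this point converges to a fixed point in $\Lambda$. That fixed point must be $z_*$, again by Lemma \ref{L2}.

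If $4|z_*|^2\ge\eta$, then $z_*$ is asymptotically stable and there is no periodic orbit, so $\Lambda=\{z_*\}$. Otherwise $z_*$ is repelling and belongs to no $\omega$-limit set but its own. For every other interior orbit, $\Lambda$ is then the unique periodic orbit.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C}]
In case (i) we have $|z_*|<0.135$, $\kappa\le0.096$ and, in rescaled units, $|\beta|\le1.004$. Evaluating (\ref{wind}) at $z_*$ gives $0.72\,|z_*|\le\kappa\le M<(\epsilon-1)/3$. Thus $4|z_*|^2<(\epsilon-1)^2\le\eta$. In case (ii) we have $|z_*|<0.06$ and $\eta\ge19/40$. Theorem \ref{T2}(b) applies in both cases.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}(a,b)]
At every boundary point, some absent species receives mutants from a species that is present. So all fixed points are interior. At such a point, (\ref{id}) gives
\[
0=\sum_j\frac{s_{j-1}\dot s_j}{s_j}=|z|^2+\mu_+\Big(\sum_j\frac{s_{j-1}^2}{s_j}-1\Big)+\mu_-\Big(\sum_j\frac{s_{j-1}s_{j+1}}{s_j}-1\Big).
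\]
The first bracket is non-negative by the Cauchy--Schwarz inequality. So is the second, as one sees by summing $s_0s_1/s_2+s_1s_2/s_0\ge2s_1$ cyclically. Hence $z=0$.

For cyclic mutations $c_0=c_2=0$. If $M>M_c$, the centre is linearly stable. If $M=M_c$, then $\Omega\ge\omega_0-\gamma/\sqrt3>0$, and Proposition \ref{P}(a) applies with $\ell=0$, $G_2=\Omega|w|^2$ and $Q=2\gamma|w|^2$. In both cases the centre is asymptotically stable and there is no periodic orbit. If $M<M_c$, the centre is repelling and Theorem \ref{T2}(a) applies under (H1). An $\omega$-limit set without fixed points is a periodic orbit, so (a) and (b) follow.
\end{proof}

Some restriction on $M$ is needed in Theorem \ref{T2}(b), even for balanced mutations. Take $\epsilon=100$ and $\mu_{01}=\mu_{10}=10.13625$, with all other rates zero, so that $M<M_c=33$. Then $(0.1,0.9,0)$ is a fixed point. It is linearly stable along its edge, and its transverse eigenvalue is $s_1^2-\epsilon s_0^2=-0.19$. It therefore attracts an open set of interior points.

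\subsection{Shape and amplitude of the limit cycle}

The convexity argument below is the classical one for quadratic systems (Coppel, 1966). The lower bound on $|z|$ rests on a symmetric planar case of an inequality of Kannan, Lov\'asz and Simonovits (1995), which we prove directly.

\begin{proof}[Proof of Theorem \ref{T1}(c)]
Let $D$ be the closed region bounded by $\Gamma$; it contains $0$. Along any straight line, the normal component of $z$ is constant, so the normal component of $F$ is a polynomial of degree at most two. If $D$ were not convex, some line would cross $\Gamma$ transversally at least four times, with the flow crossing in alternating directions. The polynomial would then change sign three times. So $D$ is convex.

By uniqueness, $D$ is invariant under rotation by $2\pi/3$. By (\ref{div}) and the divergence theorem,
\begin{equation}\label{mean}
\frac1{{\rm area}(D)}\iint_D|z|^2=\frac\eta4 .
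\end{equation}
Over an equilateral triangle centred at $0$, the mean of $|z|^2$ equals the square of the inradius. Let $r_-$ and $r_+$ be the minimum and maximum of $|z|$ on $\Gamma$.

The tangents at three symmetric points with $|z|=r_-$ bound a triangle of inradius $r_-$ that contains $D$. The part of this triangle outside $D$ has positive area, since $\Gamma$ is smooth, and it lies in $\{|z|>r_-\}$. Removing it lowers the mean, so $\eta/4<r_-^2$. Likewise, three symmetric points with $|z|=r_+$ span a triangle of inradius $r_+/2$ inside $D$. The rest of $D$ lies in $\{|z|>r_+/2\}$, so $\eta/4>r_+^2/4$.

To see that the constants are optimal, let $M\to0$. By (\ref{mean}),
\[
\iint_{\Delta\setminus D}(4|z|^2-\eta)=(1-\eta)\,{\rm area}(\Delta)\to0 .
\]
The integrand is positive on $\Delta\setminus D$, and it is small only in a thin annulus. Hence the area of $\Delta\setminus D$ tends to zero, and $r_+\to1$. Also $r_-\to1/2$, since $\sqrt\eta/2<r_-\le1/2$.
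\end{proof}

\subsection{Mutations at birth}

If mutations occur in offspring, each $\mu_{jk}$ in (\ref{RE}) is replaced by $\mu_{jk}(b+\pi_j)$, where $b>\epsilon$ is a background fitness. This is the multiplicative model about which Toupo and Strogatz also asked.

\begin{proposition}
Given $b>\epsilon>1$, there is $M_0>0$ such that, for every pattern with $0<M<M_0$, the multiplicative model has a unique periodic orbit. It is hyperbolic and attracts all non-stationary interior orbits.
\end{proposition}

\begin{proof}
The field differs from the mutation-free one by a polynomial of degree at most two with coefficients $O(M)$. It therefore has the form (\ref{X}) around each fixed point. For $M=0$, the hypotheses of Proposition \ref{P}(b) hold at the centre, by Lemma \ref{L1}. They are open conditions, so for small $M$ they hold at the continuation $z_*$ of this non-degenerate fixed point.

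The proof of Lemma \ref{L2} applies with $(b+1)M$ in place of $M$, because $0<b+\pi_j\le b+1$. Interior fixed points thus have $|z|^2\le(b+1)M$, and for small $M$ the only one is $z_*$. The proof of Theorem \ref{T2}(b) now gives the result.
\end{proof}

\section{The Stochastic Dynamics}

We turn to a population of $N$ individuals with cyclic mutations. An individual of species $j$ is replaced by one of species $k$ at rate $NT^{j\to k}$, where
\[
T^{j\to k}=(b+\pi_k-\bar\pi)s_js_k+\mu_{jk}s_j .
\]
For uniform mutations and $b=1$ these are the Moran rates of Mobilia (2010). They can be negative near the boundary, as Yang, Rogers and Dawes (2017) observed, so we take $b\ge\epsilon$. The drift is (\ref{RE}) for every $b$. If $M>0$, the chain is irreducible and has a unique stationary distribution $\nu_N$. Let $\nu_\Gamma$ be the law of a point of $\Gamma$ at a uniformly random phase.

\begin{theorem}\label{T3}
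Let the mutations be cyclic and $N\to\infty$. If $M\ge M_c$, then $\nu_N\to\delta_0$ weakly. If $0<M<M_c$, then $\nu_N\to\nu_\Gamma$ weakly, and the stationary mean of $|z|^2$ has a limit strictly between $\eta/4$ and $\eta$.
\end{theorem}

\begin{proof}
The generator is
\[
\mathcal L_Nf(z)=N\sum_{j\ne k}T^{j\to k}(z)\Big[f\Big(z+\frac{\zeta^k-\zeta^j}{N}\Big)-f(z)\Big].
\]
For smooth $f$ it converges uniformly on $\Delta$ to $F\cdot\nabla f$. Any subsequential limit $\nu$ of $\nu_N$ therefore satisfies $\int F\cdot\nabla f\,d\nu=0$. Applying this to $f$ composed with the flow shows that $\nu$ is invariant. By Theorem \ref{T1}, $\nu=\delta_0$ if $M\ge M_c$, and $\nu=a\delta_0+(1-a)\nu_\Gamma$ for some $a\in[0,1]$ otherwise. It remains to prove that $a=0$.

Take $f_N=\log(|z|^2+1/N)$, and put $\theta=1/(1+N|z|^2)$ and $\psi=2\,{\rm Re}(F/z)$. The function $\psi$ is continuous, with $\psi(0)=2\gamma\eta>0$. We have
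\[
F\cdot\nabla f_N=(1-\theta)\psi,\qquad \nabla^2f_N=4N\theta^2,\qquad |D^mf_N|\le C(|z|^2+1/N)^{-m/2}\quad(m=2,3).
\]
Expand $\mathcal L_Nf_N$ to second order. The remainder is $O(N^{-1/2})$, and so is the error made by replacing $T^{j\to k}(z)$ with $T^{j\to k}(0)$ in the second-order term. By the threefold symmetry, that term then becomes a positive multiple of $N^{-1}\nabla^2f_N$. Thus, uniformly on $\Delta$,
\[
\mathcal L_Nf_N=(1-\theta)\psi+c\,\theta^2+O(N^{-1/2}),\qquad c>0 .
\]
Choose a closed disc about $0$, disjoint from $\Gamma$, on which $\psi\ge\gamma\eta$. For large $N$ we have $\mathcal L_Nf_N\ge c'>0$ on the disc, with $c'$ independent of $N$. Outside it, $\mathcal L_Nf_N\to\psi$ uniformly. Passing to the limit in $\int\mathcal L_Nf_N\,d\nu_N=0$ gives
\[
0\ge a\,c'+(1-a)\int\psi\,d\nu_\Gamma .
\]
The last integral vanishes, since $\psi=\frac{d}{dt}\log|z|^2$ along $\Gamma$. Hence $a=0$. The bound on the second moment follows from Theorem \ref{T1}(c).
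\end{proof}

\section{Summary and Conclusion}

For $\epsilon>1$ and cyclic mutations, the bifurcation diagram of the RPS game holds globally. In Mobilia's model, the centre attracts every orbit when $\mu\ge\mu_c$. When $0<\mu<\mu_c$, a single convex hyperbolic cycle attracts every other orbit, and its distance from the centre lies between $\frac12\sqrt{1-\mu/\mu_c}$ and $\sqrt{1-\mu/\mu_c}$ times the circumradius of the simplex. A large finite population, in its stationary state, is concentrated near this cycle.

Symmetry is not needed for these oscillations. For each $\epsilon>1$, every sufficiently weak non-zero pattern of mutation, in adults or at birth, produces a unique limit cycle that attracts all non-stationary interior orbits. For mutations in adults and $\epsilon\le4/3$, there is at most one cycle whatever the rates.

Our uniqueness theorem does not cover unbalanced mutations with $\epsilon>4/3$ and $(1+\epsilon)/40<M<M_c$. The constants $4/3$ and $40$ come from the elementary estimates of Sec.~3.2 and have not been optimized. Proposition \ref{P} can be tested at any given rates in the remaining range, but we do not know whether uniqueness holds throughout it.

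\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt}
\item Chow, S.-N., Li, C., Wang, D., 1989. A simple proof of the uniqueness of periodic orbits in the 1:3 resonance problem. Proc. Amer. Math. Soc. 105, 1025--1032.
\item Conley, C., 1978. Isolated Invariant Sets and the Morse Index. CBMS Regional Conference Series 38, American Mathematical Society.
\item Coppel, W.A., 1966. A survey of quadratic systems. J. Differential Equations 2, 293--304.
\item Coppel, W.A., 1989. Some quadratic systems with at most one limit cycle. Dynamics Reported 2, 61--88.
\item Gasull, A., Giacomini, H., 2013. Some applications of the extended Bendixson--Dulac theorem. arXiv:1305.3402.
\item Hofbauer, J., Sigmund, K., 1998. Evolutionary Games and Population Dynamics. Cambridge University Press.
\item Horozov, E.I., 1979. Versal deformations of equivariant vector fields for the cases of symmetry of order 2 and 3 (in Russian). Trudy Sem. Petrovsk. 5, 163--192.
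\item Kannan, R., Lov\'asz, L., Simonovits, M., 1995. Isoperimetric problems for convex bodies and a localization lemma. Discrete Comput. Geom. 13, 541--559.
\item Mobilia, M., 2010. Oscillatory dynamics in rock-paper-scissors games with mutations. J. Theor. Biol. 264, 1--10. arXiv:0912.5179.
\item Pais, D., Caicedo-N\'u\~nez, C.H., Leonard, N.E., 2012. Hopf bifurcations and limit cycles in evolutionary network dynamics. SIAM J. Appl. Dyn. Syst. 11, 1754--1784.
\item Toupo, D.F.P., Strogatz, S.H., 2015. Nonlinear dynamics of the rock-paper-scissors game with mutations. Phys. Rev. E 91, 052907. arXiv:1502.03370.
\item Yang, Q., Rogers, T., Dawes, J.H.P., 2017. Demographic noise slows down cycles of dominance. J. Theor. Biol. 432, 157--168. arXiv:1708.00632.
\end{list}}

\end{document}
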